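# Attention Can Reverse the Asymmetry of Low-Rank Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank adapter adds a product $BA$ to a pretrained matrix. From an analysis of linear regression, Zhu et al. (2024) argue that tuning $B$ with a frozen random $A$ fits better than the opposite choice, and that the reasoning extends to transformers. We show that no general extension of this kind holds.

We study the best attainable squared error on the scores of one dot-product attention layer with $H$ heads of dimension $h$. The targets are rank-$m$ updates of the query and key matrices. For independent isotropic tokens in $\mathbb R^d$, tuning only $B$ at rank $r$ leaves, in expectation, at least a fraction $(1-r/d)^2$ of the initial error. Tuning only $A$ at rank $6Hm\le r\le Hh$ leaves expected error $O(Hm/r)$, however large the target, provided the pretrained queries, keys and scores have unit scale.

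For isotropic layers we find the exact cost of freezing $B$. With random factors, as $H\to\infty$, $m/h\to0$ and $Hm/r\to\rho<1$, the worst-case error converges to $(1-\rho)^{-2}-1$. With the best frozen factors and $r\le h-2m$, it is infinite below rank $(H+1)m$ and equals $2m/h$ from that rank on. We also give an example of the reversal for softmax outputs.

## 1 Introduction

Low-rank adaptation (LoRA; Hu et al., 2022) fine-tunes a model by replacing selected matrices $W$ with $W+BA$. The input factor $A$ has $r$ rows and the output factor $B$ has $r$ columns. For a square matrix, freezing one factor halves the number of trained parameters, which raises the question of which factor to freeze.

Zhu et al. (2024) recommend freezing $A$. In a linear layer, a frozen $B$ confines every correction to a fixed $r$-dimensional space of outputs. A frozen $A$ only compresses the input, which may be redundant. Their formal comparison is for least-squares regression. A gradient calculation leads them to expect the same ordering in transformers with several adapted matrices, and their experiments support it.

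This paper asks how far that comparison can be extended. It already fails for the query and key matrices of one attention layer. Queries and keys are used only through their inner products, so an adapter does not have to write to the same coordinates as the target update. The two adapters can agree on other coordinates, once the pretrained signal has been cleared from them. A frozen input factor has no such remedy within the layer.

Our results concern the best attainable fit in a single layer without rotary position embeddings. The layer has $H$ heads of dimension $h$, and the targets are query and key updates of rank at most $m$. We prove the following.

- **The asymmetry can reverse.** For independent tokens, tuning only $B$ with random frozen factors needs rank proportional to the tokens' effective dimension to remove a constant fraction of the squared score error (Lemma 4.1). Tuning only $A$ at rank $6Hm\le r\le Hh$ has expected worst-case error $O(Hm/r)$, for any weights and token distribution giving queries, keys and scores of unit scale (Theorem 4.3). One example carries the separation to softmax outputs (Theorem 4.5).
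- **Random output factors have a sharp limiting cost.** In isotropic layers with $H\to\infty$, $m/h\to0$ and $Hm/r\to\rho<1$, the worst-case error tends to $(1-\rho)^{-2}-1$ (Theorem 4.6). The lower bound covers trained factors of any norm.
- **Designed output factors have an exact threshold.** In isotropic layers with $r\le h-2m$, the best worst-case error is $2m/h$ if $r\ge(H+1)m$, and infinite otherwise (Theorem 4.7).

## 2 Related Work

LoRA-FA (Zhang et al., 2023) freezes a random $A$, and VeRA (Kopiczko et al., 2024) freezes both factors and trains diagonal scalings. Following Zhu et al. (2024), Hayou et al. (2024) compare the training dynamics of the two ways to initialize LoRA. Kratsios et al. (2025) prove generalization bounds for multilayer perceptrons with one frozen random factor. Slimane Ali and Ngwe Pouth (2026) find experimentally that freezing $A$ is better at ranks 1 to 8 with short training, and that the advantage usually narrows at higher ranks.

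Zeng and Lee (2024) study the expressive power of LoRA, including in transformers, and use the fact that updates to several matrices in a product can cooperate. The closest work on attention is by Conangla Planes (2026). It gives rank–error bounds that cover joint query/key updates, and a lower bound for fused heads. These bounds constrain the rank of the updates. We also fix their column or row spaces before the target is known. Ordinary rank-$m$ LoRA fits our targets exactly, so all the error we measure is caused by freezing. To our knowledge, neither the reversal nor its sharp cost has been established before.

Two ideas that we use are older. It is standard that scores depend on the query and key matrices only through their product (Elhage et al., 2021). Our softmax lower bound treats a head as an arbitrary function of a low-dimensional projection of its input, a relaxation also used by Amsel et al. (2024).

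## 3 Preliminaries & Background

**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. For a vector or matrix with $Hh$ rows, a subscript $j$ selects the $j$th block of $h$ rows. Vertical stacking over heads is written $[\,\cdot\,]_j$.

Let $W_Q,W_K\in\mathbb R^{Hh\times d}$ be pretrained matrices, and let $(x,y)$ be a random pair of tokens with finite fourth moments. The query, key and scores are
$$
q=W_Qx,\qquad k=W_Ky,\qquad s_j=\langle q_j,k_j\rangle/\sqrt h .
$$
A *target* is a pair $\Delta=(\Delta_Q,\Delta_K)$ of matrices of rank at most $m$, where $m\ge1$. Let $s_j^*$ be the scores of $(W_Q+\Delta_Q,W_K+\Delta_K)$. Weights $(W_Q',W_K')$ with scores $s_j'$ have loss
$$
\mathcal L(W_Q',W_K')=\frac1H\sum_{j=1}^H\mathbb E\,(s_j'-s_j^*)^2 .
$$
The loss before adaptation is $\Gamma=\mathcal L(W_Q,W_K)$.

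Given frozen input factors $Q,Q'\in\mathbb R^{r\times d}$, or frozen output factors $U,V\in\mathbb R^{Hh\times r}$, the best losses from tuning only $B$ or only $A$ are
$$
\mathcal L_B=\inf_{B,B'}\mathcal L(W_Q+BQ,\;W_K+B'Q'),\qquad
\mathcal L_A=\inf_{X,Y}\mathcal L(W_Q+UX,\;W_K+VY).
$$
As in standard LoRA, all heads share the input factors $X,Y\in\mathbb R^{r\times d}$. The worst-case cost of freezing $U,V$ is
$$
\mathcal E(U,V)=\sup_\Delta\mathcal L_A ,
$$
with no bound on the norm of $\Delta$.

*Random* frozen factors are independent and uniform on their Stiefel manifolds, as in Zhu et al. (2024). Only their spans matter, so in proofs we replace them by standard Gaussian matrices.

The *isotropic layer* has $d=Hh$, $W_Q=W_K=I_d$ and independent tokens $x,y\sim\mathcal N(0,I_d)$. Any orthogonal $W_Q,W_K$ reduce to this case by rotating $x$ and $y$. The matrices are square, so both methods train the same number of parameters.

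**Motivating example.** Take the isotropic layer with one head and the target $\Delta_Q=vu^\top$, $\Delta_K=0$. Then
$$
\sqrt d\,s^*=\langle x,y\rangle+\langle u,x\rangle\langle v,y\rangle .
$$
Freeze both output factors to the coordinate vector $e_1$. On its own, the query adapter can recover only the first coordinate of $v$, as the linear theory predicts. Together, the two adapters can replace the first query coordinate by $\langle u,x\rangle$ and the first key coordinate by $\langle v,y\rangle$. The only error is the lost product $x_1y_1$, so $\mathcal L_A\le1/d$ for all $u$ and $v$.

## 4 Theoretical Analysis

The example has one head and identical frozen factors. We now treat independent random factors shared by many heads, and then show that the resulting bound is asymptotically exact.

### 4.1 $A$, $B$ asymmetry in attention

#### 4.1.1 Least squares on the scores

We begin with one lemma for each choice of frozen factor. Proofs for Section 4.1 are in Appendix A.

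**Lemma 4.1 (Freezing $A$ leaves most of the error).** *Let $x,y$ be independent with $\mathbb Exx^\top=\mathbb Eyy^\top=\Sigma\succ0$, and put $d_{\rm eff}=\operatorname{Tr}\Sigma/\|\Sigma\|$. For random $Q,Q'$ of rank $r\le d_{\rm eff}$, all pretrained weights and every fixed target,*
$$
\mathbb E\,\mathcal L_B\ge(1-r/d_{\rm eff})^2\,\Gamma .
$$
*In the isotropic layer, $\sup_\Delta\mathcal L_B=\infty$ for every choice of $Q,Q'$ with $r<d$.*

**Lemma 4.2 (Freezing $B$ has a target-independent cost).** *Suppose $S,T\in\mathbb R^{r\times m}$ satisfy $(U_jS)^\top V_jT=0$ for all $j$, and the $Hm\times r$ matrices $[(U_jS)^\top V_j]_j$ and $[(V_jT)^\top U_j]_j$ have full row rank. Let $a=a(x)$ and $b=b(y)$ be linear maps into $\mathbb R^r$ such that*
$$
(V_jT)^\top(q_j+U_ja)=0,\qquad (U_jS)^\top(k_j+V_jb)=0\qquad\text{for all }j. \tag{1}
$$
*Then*
$$
\mathcal E(U,V)\le\frac1{Hh}\sum_j\mathbb E\big(\langle q_j+U_ja,\;k_j+V_jb\rangle-\langle q_j,k_j\rangle\big)^2 .
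$$

Condition (1) clears $m$ directions in each head's query and $m$ in its key. Any target can then be carried by those directions, and only the side effect of clearing remains. For random factors this side effect is small.

**Theorem 4.3 (Random output factors approximate every target).** *Assume $2m<h$ and $(H+1)m+2\le r\le Hh$. Let $\nu$ satisfy $\mathbb E\|q_j\|^2\|k_l\|^2\le\nu h^2$ and $\mathbb Es_j^2\le\nu$ for all $j,l$. For random $U,V$,*
$$
\mathbb E\,\mathcal E(U,V)\le\nu\Big(2\alpha+\alpha^2+\frac{4m}h\Big),\qquad \alpha=\frac{Hm}{r-(H+1)m-1}.
$$
*In particular, $\mathbb E\,\mathcal E(U,V)\le9\nu Hm/r$ whenever $6Hm\le r\le Hh$.*

The tokens may be dependent here. The constant $\nu$ involves only the pretrained layer, and $\nu=1$ in the isotropic layer. The supremum over targets is inside the expectation, so one draw of $U,V$ serves all targets.

**Corollary 4.4 (Reversed asymmetry).** *Let the tokens be as in Lemma 4.1, let $\nu$ be as above, and let $6Hm\le r\le\min(Hh,d_{\rm eff})$. For random frozen factors and every fixed target with $\Gamma>0$,*
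$$
\mathbb P(\mathcal L_A<\mathcal L_B)\ge1-\frac{4r}{d_{\rm eff}}-\frac{18\,\nu Hm}{r\,\Gamma}.
$$

Thus, if the target changes the scores by at least their pretrained scale ($\Gamma\ge\nu$) and $Hm\ll r\ll d_{\rm eff}$, tuning $A$ wins with probability tending to one.

**Intuition on the size of the error.** Clearing the keys means solving $Hm$ random linear equations in $r$ unknowns. The solution of least norm adds noise of relative variance about $\alpha$ to every key. Clearing the queries does the same to them. The inner product then has error variance about $(1+\alpha)^2-1$.

#### 4.1.2 Softmax outputs

The separation can also occur when the loss is measured on outputs and the values are adapted. In the isotropic layer, let $x$ attend to two context tokens $y,y'$, with all three independent and standard Gaussian. Take the pretrained value matrix to be $I_d$. Head $j$ outputs the softmax-weighted average $o_j$ of its two values. The *output loss* is $d^{-1}\sum_j\mathbb E\|o_j-o_j^*\|^2$, where $o_j^*$ is the output of the target layer.

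**Theorem 4.5 (Separation on outputs).** *Let $6H\le r\le d-h$ and $\varepsilon>0$. There is a target with $\operatorname{rank}\Delta_Q=1$ and $\Delta_K=0$ for which the following hold, in expectation over random frozen factors.*

1. *Tuning only the $A$ factors of the query and key adapters has optimal output loss at most $5H/r$.*
2. *Tuning the $B$ factor of the query adapter has optimal output loss at least $\frac12\left(1-\frac1H-\frac rd\right)-\varepsilon$, even if the key and value matrices are fully fine-tuned.*

### 4.2 Limits of tuning only $A$

Lemma 4.2 describes one strategy. A better one might select favorable directions after seeing $U$ and $V$, or make the query noise cancel the key noise. The next two results bound what any strategy can achieve.

#### 4.2.1 Random output factors

**Theorem 4.6 (Sharp cost of a random $B$).** *Consider isotropic layers with $H\to\infty$, $m/h\to0$ and $Hm/r\to\rho\in(0,\infty)$. For random $U,V$, in probability,*
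$$
\mathcal E(U,V)\longrightarrow
\begin{cases}
(1-\rho)^{-2}-1,&\rho<1,\\
\infty,&\rho\ge1 .
\end{cases}
$$

So both terms of $2\alpha+\alpha^2$ in Theorem 4.3 are necessary, with their constants. The proof is in Appendix B. It shows that a large target forces the adapters to clear almost $Hm$ directions, and that this forces both trained factors to have many large singular values. These singular values then damage the scores on tokens where the target asks for no change.

#### 4.2.2 Arbitrary output factors

**Theorem 4.7 (Exact cost of the best frozen $B$).** *In the isotropic layer with $1\le r\le h-2m$,*
$$
\min_{U,V\in\mathbb R^{d\times r}}\mathcal E(U,V)=
\begin{cases}
\infty,&r<(H+1)m,\\
2m/h,&r\ge(H+1)m .
\end{cases}
$$

The proof is in Appendix C. The optimal factors have $m$ columns shared by all heads and $m$ private columns for each head. They give up exactly $2m$ of the $h$ pretrained coordinates in each head.

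### 4.3 Discussion of theoretical analysis

Zhu et al. (2024) suggest doubling the rank to make up for a frozen factor. In the isotropic layer, the rank needed for a finite worst-case error is quite different. With frozen input factors it is $d$. With frozen output factors it is $(H+1)m$, provided $h\ge(H+3)m$.

As an illustration, take the isotropic layer with the dimensions of RoBERTa-large, $H=16$ and $h=64$, and let $m=1$. At rank 128, tuning $A$ has expected worst-case loss below $0.38$, while tuning $B$ has expected loss above $0.76\,\Gamma$. At ranks 8 and 16, which Zhu et al. use for that model, both methods have infinite worst-case loss.

Our results do not contradict their experiments. Real tokens can have small effective dimension, other layers can compensate for a frozen factor, and training need not find the best fit. The construction in Lemma 4.2 also approaches its bound only as a scale parameter grows.

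## 5 Conclusion

Which LoRA factor is cheaper to freeze depends on how the output of the adapted matrix is used. When two outputs meet in an inner product, tuning only $A$ can approximate targets that tuning only $B$ leaves almost untouched. In isotropic attention layers we determined the cost of this approach, asymptotically for random output factors and exactly for optimal ones of rank at most $h-2m$. A general guarantee in favor of tuning $B$ in transformers therefore needs further assumptions, for example on the data, the rank or the optimizer.

## Appendix A. Asymmetry Proofs for Attention

### A.1 Proof of Lemma 4.1

Write $s_j^*-s_j=x^\top R_jy$ and $\widetilde R_j=\Sigma^{1/2}R_j\Sigma^{1/2}$. By independence of the tokens, $\Gamma=H^{-1}\sum_j\|\widetilde R_j\|_F^2$.

Let $P$ and $P'$ be the orthogonal projections onto $\ker(Q\Sigma^{1/2})$ and $\ker(Q'\Sigma^{1/2})$. Adaptation changes no score when $Qx=0$ and $Q'y=0$. Hence
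$$
\mathcal L_B\ge\frac1H\sum_j\|P\widetilde R_jP'\|_F^2=\frac1H\sum_j\operatorname{Tr}\big(\widetilde R_j^\top P\widetilde R_jP'\big). \tag{2}
$$
Since $P$ and $P'$ are independent and identically distributed, it suffices to show that $\mathbb E(I-P)\preceq(r/d_{\rm eff})I$.

By rotation invariance, take $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1$ largest. Let $g_i$ be the Gaussian columns of $Q$, and define
$$
\Phi(\lambda)=\mathbb E\log\det\Big(\sum_i\lambda_ig_ig_i^\top\Big).
$$
The derivative of the integrand with respect to $\log\lambda_i$ is $(I-P)_{ii}\in[0,1]$. Flipping the signs of columns shows that $\mathbb E(I-P)$ is diagonal. Its entries are therefore $p_i=\lambda_i\partial_i\Phi$, and they sum to $r$.

The partial derivatives of a symmetric convex function are ordered as its arguments are, and the order is reversed for a symmetric concave function. The function $\Phi$ is symmetric. It is convex in $\log\lambda$ by the Cauchy–Binet formula, so $p_i\le p_1$. It is concave in $\lambda$, so $\partial_i\Phi\ge\partial_1\Phi$. Thus
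$$
r=\sum_i\lambda_i\partial_i\Phi\ge\frac{\operatorname{Tr}\Sigma}{\lambda_1}\,p_1=d_{\rm eff}\max_ip_i ,
$$
as required.

For the last claim, choose unit vectors $u\in\ker Q$ and $v\in\ker Q'$, and set $\Delta_Q=\delta vu^\top$, $\Delta_K=0$. Then $u^\top R_jv=\delta\|v_j\|^2/\sqrt h$, so the right side of (2) diverges as $\delta\to\infty$. ∎

### A.2 Proof of Lemma 4.2

Factor $\Delta_Q=BF$ and $\Delta_K=B'G$, with $F,G\in\mathbb R^{m\times d}$. Put $f_j=B_j'^\top q_j$ and $g_j=B_j^\top(k_j+B_j'Gy)$. These are linear in $x$ and in $y$, respectively, and
$$
\sqrt h\,s_j^*=\langle q_j,k_j\rangle+\langle Fx,g_j\rangle+\langle f_j,Gy\rangle .
$$
By the rank assumption, there are linear maps $a'(x)$ and $b'(y)$ with $(V_jT)^\top U_ja'=f_j$ and $(U_jS)^\top V_jb'=g_j$ for all $j$. For $\lambda>0$, define
$$
Xx=\lambda SFx+a+a'/\lambda,\qquad Yy=\lambda TGy+b+b'/\lambda .
$$
Using (1) and $(U_jS)^\top V_jT=0$, the adapted scores satisfy
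$$
\sqrt h\,s_j'=\big\langle q_j+U_j(a+a'/\lambda),\;k_j+V_j(b+b'/\lambda)\big\rangle+\langle Fx,g_j\rangle+\langle f_j,Gy\rangle .
$$
Subtract $\sqrt h\,s_j^*$ and let $\lambda\to\infty$. The difference converges in $L^2$ to $\langle q_j+U_ja,k_j+V_jb\rangle-\langle q_j,k_j\rangle$, which does not depend on the target. ∎

### A.3 Proof of Theorem 4.3

Let $U,V$ be standard Gaussian and put $n=Hm$.

**Choosing the directions.** Split $I_r=[S,S_\perp]$, where $S$ has $m$ columns. Let $O_j\in\mathbb R^{h\times m}$ be the Gram–Schmidt basis of $U_jS$, and put
$$
N=[O_j^\top V_j]_j\in\mathbb R^{n\times r}.
$$
As a measurable function of $N$, choose an orthogonal matrix $[T,T_\perp]$ such that $T$ has $m$ columns and $NT=0$. Then $(U_jS)^\top V_jT=0$. Let $P_j$ be the Gram–Schmidt basis of $V_jT$, and put
$$
N'=[P_j^\top U_jS_\perp]_j\in\mathbb R^{n\times(r-m)},\qquad \Pi_j=O_jO_j^\top+P_jP_j^\top .
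$$

Reveal $US$, $N$, $VT$ and $N'$ in this order. At each step, the new Gaussian components are orthogonal to those already revealed. This has three consequences.

- The matrices $N$ and $N'$ are standard Gaussian, independent of each other and of the frames $(O_j,P_j)_j$.
- Each $[O_j,P_j]$ is a uniform orthonormal $2m$-frame in $\mathbb R^h$.
- Given everything revealed, the columns of $(I-\Pi_j)U_jS_\perp$ and $(I-\Pi_j)V_jT_\perp$ are independent $\mathcal N(0,I-\Pi_j)$ vectors.

The rank conditions of Lemma 4.2 therefore hold almost surely. With $\dagger$ denoting the pseudoinverse, (1) is satisfied by
$$
a=-S_\perp N'^\dagger[P_l^\top q_l]_l,\qquad b=-N^\dagger[O_l^\top k_l]_l .
$$
The vector $b$ lies in the row space of $N$, and hence in the range of $T_\perp$.

**The error of one head.** Fix $x$ and $y$. The cleared query has no component along $P_j$, and the cleared key has none along $O_j$. So only their projections by $I-\Pi_j$ contribute to their inner product. With $\xi=(I-\Pi_j)U_ja$ and $\zeta=(I-\Pi_j)V_jb$, the error in Lemma 4.2 is
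$$
e_j=-q_j^\top\Pi_jk_j+\langle\xi,k_j\rangle+\langle q_j,\zeta\rangle+\langle\xi,\zeta\rangle .
$$
Given everything revealed, $\xi$ and $\zeta$ are independent centered Gaussians with covariances $\|a\|^2(I-\Pi_j)$ and $\|b\|^2(I-\Pi_j)$. The four terms are therefore orthogonal in $L^2$, and
$$
\mathbb Ee_j^2\le\mathbb E(q_j^\top\Pi_jk_j)^2+\|k_j\|^2\,\mathbb E\|a\|^2+\|q_j\|^2\,\mathbb E\|b\|^2+(h-2m)\,\mathbb E\|a\|^2\|b\|^2. \tag{3}
$$

An $n\times t$ standard Gaussian matrix $\Xi$ with $t\ge n+2$ satisfies $\mathbb E(\Xi\Xi^\top)^{-1}=I/(t-n-1)$ (Muirhead, 1982). Put $w=r-m-n-1$, so that $\alpha=n/w$. Then
$$
\mathbb E\|a\|^2\le\frac{m\|q\|^2}{hw},\qquad
\mathbb E\|b\|^2\le\frac{m\|k\|^2}{hw},\qquad
\mathbb E\|a\|^2\|b\|^2\le\frac{m^2\|q\|^2\|k\|^2}{h(h-m)w^2}.
$$
For the third bound, condition on all the $O_l$, and use that $\|P_l^\top q_l\|^2$ has conditional mean at most $m\|q_l\|^2/(h-m)$. After averaging over $x$ and $y$, the last three terms of (3) sum to at most $h\nu(2\alpha+\alpha^2)$.

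For the first term, let $p=2m$, and let $\Pi$ be a uniform rank-$p$ projection in $\mathbb R^h$. Rotation invariance gives
$$
\mathbb E(q_j^\top\Pi k_j)^2=c_1\|q_j\|^2\|k_j\|^2+c_2\langle q_j,k_j\rangle^2 ,
$$
where $c_1=\mathbb E\Pi_{12}^2$ and $c_1+c_2=\mathbb E\Pi_{11}^2=\frac{p(p+2)}{h(h+2)}$. From $\Pi^2=\Pi$ and $p+1\le h$ we obtain
$$
c_1=\frac{p(h-p)}{h(h-1)(h+2)}\le\frac p{h^2},\qquad
c_2=\frac{p(ph+h-2)}{h(h-1)(h+2)}\le\frac ph .
$$
So the first term of (3) averages to at most $2p\nu=4m\nu$. Lemma 4.2 now gives the stated bound.

Finally, if $6Hm\le r\le Hh$, then $\alpha\le2Hm/r\le1/3$ and $m/h\le Hm/r$. The bound is then at most $(14/3+4)\,\nu Hm/r\le9\nu Hm/r$. ∎

### A.4 Proof of Corollary 4.4

The variable $\Gamma-\mathcal L_B$ is nonnegative, and by Lemma 4.1 its mean is at most $2r\Gamma/d_{\rm eff}$. Markov's inequality gives $\mathbb P(\mathcal L_B\le\Gamma/2)\le4r/d_{\rm eff}$. Theorem 4.3 likewise gives $\mathbb P(\mathcal L_A\ge\Gamma/2)\le18\nu Hm/(r\Gamma)$. Outside these two events, $\mathcal L_A<\mathcal L_B$. ∎

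### A.5 Proof of Theorem 4.5

Put $z=y-y'$. With the pretrained values, a head with bilinear score $s_j(\cdot,\cdot)$ outputs
$$
o_j=\tfrac12(y_j+y_j')+\tfrac12\tanh\big(s_j(x,z)/2\big)\,z_j .
$$

**Part 1.** Suppose the score error is $x^\top R_jy$. Since $\tanh$ is 1-Lipschitz and $z$ has the law of $\sqrt2\,y$,
$$
\mathbb E\|o_j-o_j^*\|^2\le\tfrac14\,\mathbb E\big[(x^\top R_jy)^2\|y_j\|^2\big]\le\tfrac{h+2}4\|R_j\|_F^2 .
$$
The output loss is therefore at most half the score loss. Theorem 4.3, with $m=\nu=1$, proves the claim for every rank-one target.

**Part 2.** Let $u=d^{-1/2}\mathbf 1$ and $\Delta_Q=\delta\,\mathbf 1u^\top$. As $\delta\to\infty$, the target output converges in $L^2$ to
$$
o_j^\infty=\tfrac12(y_j+y_j')+\tfrac12\operatorname{sign}\langle u,x\rangle\,\operatorname{sign}\langle\mathbf 1,z_j\rangle\,z_j .
$$
For any key and value matrices, the output of adapted head $j$ is a function of $(x_j,Qx,y,y')$.

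Let $c_j$ be the squared norm of the projection of $u$ onto the span of block $j$ and the rows of $Q$. Two copies of $\langle u,x\rangle$ that are conditionally independent given $(x_j,Qx)$ have correlation $c_j$. Their signs have correlation $\frac2\pi\arcsin c_j\le c_j$. So the mean squared distance from the adapted output to $o_j^\infty$ is at least
$$
\tfrac14\,\mathbb E\|z_j\|^2\cdot\mathbb E\operatorname{Var}\big(\operatorname{sign}\langle u,x\rangle\mid x_j,Qx\big)\ge\tfrac h2(1-c_j).
$$
Outside block $j$, the rows of $Q$ span a uniform $r$-dimensional subspace of $\mathbb R^{d-h}$. Hence
$$
\mathbb E(1-c_j)=\Big(1-\frac1H\Big)\Big(1-\frac r{d-h}\Big)=1-\frac1H-\frac rd .
$$
Sum over heads and divide by $d$. The $L^2$ distance from $o^*$ to $o^\infty$ depends on neither $Q$ nor the adapter, so the triangle inequality gives the claim for large enough $\delta$. ∎

## Appendix B. Proof of Theorem 4.6: Random Output Factors

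Assume first that $\rho<1$, and put $\alpha_*=\rho/(1-\rho)$. The claimed limit equals $2\alpha_*+\alpha_*^2$. Theorem 4.3 bounds $\limsup\mathbb E\,\mathcal E$ by this value. Since $\mathcal E\ge0$, convergence in probability follows from a matching lower bound that holds with probability tending to one.

We will use the following standard facts.

- An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$. Each of its tails at distance $t$ from the mean has probability at most $e^{-t^2/(2\ell^2)}$ (Boucheron et al., 2013).
- An $a\times b$ standard Gaussian matrix has $\sigma_1\le\sqrt a+\sqrt b+t$, and for $a\ge b$ it has $\sigma_b\ge\sqrt a-\sqrt b-t$. Each bound fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).
- The vector of singular values is 1-Lipschitz in the Frobenius norm, and $\sigma_{i+l-1}(MM')\le\sigma_i(M)\sigma_l(M')$ (Horn and Johnson, 1991).
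- For $\eta\le1$, any subset of the unit ball of a $p$-dimensional normed space contains an $\eta$-net of size at most $(3/\eta)^p$.
- If $\Xi$ is $n\times r$ standard Gaussian, $r\to\infty$ and $n/r\to\rho\in(0,1)$, the spectral distribution of $\Xi\Xi^\top/r$ converges to the Marchenko–Pastur law. This law is supported on $[(1-\sqrt\rho)^2,(1+\sqrt\rho)^2]$, and the mean of $1/x$ under it is $1/(1-\rho)$ (Bai and Silverstein, 2010).

### B.1 Setup

We set one head aside. To keep the notation light, number the heads $0,1,\dots,H$; replacing $H$ by $H+1$ affects none of the limits. In this appendix, $d=Hh$ and $n=Hm$ refer to heads $1,\dots,H$, and $U,V\in\mathbb R^{d\times r}$ are the corresponding Gaussian blocks. Then
$$
n/r\to\rho,\qquad m=o(r),\qquad r=o(d),\qquad h=o(d),
$$
and eventually $H\le n\le r$.

Draw two further independent standard Gaussian matrices $B,B'\in\mathbb R^{d\times m}$, and let $\overline U=[U,B]$. Write $\mathrm{St}(p,m)$ for the set of $p\times m$ matrices with orthonormal columns. For $\Theta\in\mathrm{St}(r+m,m)$, define
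$$
C(\Theta)=h^{-1/2}\operatorname{blockdiag}\big((\overline U_1\Theta)^\top,\dots,(\overline U_H\Theta)^\top\big)\in\mathbb R^{n\times d}.
$$
For $S\in\mathrm{St}(r,m)$, define $C(S)$ by appending $m$ zero rows to $S$. Thus $C(S)V=h^{-1/2}[S^\top U_j^\top V_j]_j$.

Put $\kappa=(1-\sqrt\rho)^{-2}$ and $\tau^2=\kappa/r$. For $N\in\mathbb R^{n\times r}$ and $\widetilde X,\widetilde Y\in\mathbb R^{r\times r}$, let
$$
\varphi(N)=\sum_{i=1}^n\min\{\sigma_i(N)^{-2},\tau^2\},\qquad
\Psi(\widetilde X,\widetilde Y)=\Big(\sum_j\|\widetilde X^\top U_j^\top V_j\widetilde Y\|_F^2\Big)^{1/2}.
$$
Constants in $O(\cdot)$ depend only on $\rho$.

### B.2 Uniform estimates

The trained factors may depend on all the random matrices, so the estimates must hold uniformly.

**Lemma B.1.** *Fix $\varepsilon\in(0,1/4)$. With probability tending to one, the following statements hold, as do their versions with $(U,B)$ and $(V,B')$ exchanged.*

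- **(a)** *All singular values of $U$ lie in $[(1-\varepsilon)\sqrt d,(1+\varepsilon)\sqrt d]$, and $\max_j\|U_j\|^2\le\varepsilon d$.*
- **(b)** *For every $\Theta\in\mathrm{St}(r+m,m)$, at most $\varepsilon n$ of the $n$ singular values of $C(\Theta)$ lie outside $[1-\varepsilon,1+\varepsilon]$.*
- **(c)** *For every $S\in\mathrm{St}(r,m)$, we have $\varphi(C(S)V)\ge\alpha_*-\varepsilon$.*
- **(d)** *Whenever $\|\widetilde X\|,\|\widetilde Y\|\le\tau$, we have $\Psi(\widetilde X,\widetilde Y)\ge\sqrt d\,\big(\|\widetilde X\|_F\|\widetilde Y\|_F-\varepsilon\big)$.*

*Proof.* Let $\eta>0$ be a constant that is small enough in terms of $\varepsilon$ and $\rho$. All nets of matrices are in operator norm.

**(a)** The Gaussian singular value bounds give the first claim, and also $\|\overline U\|\le2\sqrt d$. Except with probability $He^{-r/2}\to0$, they give
$$
\max_j\|U_j\|\le\sqrt h+2\sqrt r=o(\sqrt d). \tag{4}
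$$

We record one more bound. Condition on $U$ with $\|U\|\le2\sqrt d$, and fix a unit vector $s\in\mathbb R^r$. The quantity $(\sum_j\|V_j^\top U_js\|^2)^{1/2}$ has second moment at most $4rd$ and is $2\sqrt d$-Lipschitz in $V$. It exceeds $8\sqrt{rd}$ with probability at most $e^{-9r/2}$. A union bound over a $1/2$-net of size $6^r$ shows that, with probability tending to one,
$$
\sum_j\|V_j^\top U_js\|^2\le256\,rd\,\|s\|^2\qquad\text{for all }s\in\mathbb R^r. \tag{5}
$$

**(b)** Define $\psi(\Theta)\ge0$ by
$$
\psi(\Theta)^2=\sum_{j=1}^H\sum_{i=1}^m\big(\sigma_i(\overline U_j\Theta)-\sqrt h\big)^2 .
$$
This is a 1-Lipschitz function of $\overline U\Theta$, which is standard Gaussian for fixed $\Theta$. Since $(\sigma-\sqrt h)^2\le(\sigma^2-h)^2/h$,
$$
\mathbb E\psi(\Theta)^2\le\frac1h\sum_j\mathbb E\big\|(\overline U_j\Theta)^\top\overline U_j\Theta-hI\big\|_F^2=Hm(m+1)=o(dm).
$$
So eventually $\mathbb P(\psi(\Theta)>2\eta\sqrt{dm})\le e^{-\eta^2dm/2}$.

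An $\eta$-net of $\mathrm{St}(r+m,m)$ has size at most $(3/\eta)^{(r+m)m}=e^{o(dm)}$. Moving to the nearest net point changes $\psi$ by at most $\eta\sqrt m\,\|\overline U\|\le2\eta\sqrt{dm}$. With probability tending to one, every $\Theta$ therefore satisfies
$$
\sum_{i=1}^n\big(\sigma_i(C(\Theta))-1\big)^2=\psi(\Theta)^2/h\le16\eta^2n .
$$
Taking $16\eta^2\le\varepsilon^3$ proves (b).

**(c)** The function $\varphi$ is Lipschitz in the Frobenius norm with constant $2\tau^3\sqrt n\le2\kappa^{3/2}/r$. For standard Gaussian $\Xi$, the Marchenko–Pastur law gives $\mathbb E\varphi(\Xi)\to\alpha_*$, because $1/x\le\kappa$ on its support.

Write the polar decomposition $C(S)=(C(S)C(S)^\top)^{1/2}\,\widehat C(S)$, where $\widehat C(S)$ has orthonormal rows. For fixed $S$ and given $\overline U$, the matrix $\widehat C(S)V$ is standard Gaussian. So eventually
$$
\mathbb P\big(\varphi(\widehat C(S)V)<\alpha_*-2\eta\big)\le\exp\big(-\eta^2r^2/(8\kappa^3)\big).
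$$
An $\eta$-net of $\mathrm{St}(r,m)$ has size at most $(3/\eta)^{rm}=e^{o(r^2)}$. Hence, with probability tending to one, $\varphi(\widehat C(S)V)\ge\alpha_*-2\eta$ on the whole net.

Apply (b) with $\eta$ in place of $\varepsilon$, and let $t=\lfloor\eta n\rfloor$. Then $\sigma_{t+1}(C(S))\le1+\eta$, and so $\sigma_{i+t}(C(S)V)\le(1+\eta)\,\sigma_i(\widehat C(S)V)$ for $i\le n-t$. On the net this gives
$$
\varphi(C(S)V)\ge(1+\eta)^{-2}\big(\varphi(\widehat C(S)V)-t\tau^2\big)\ge\alpha_*-O(\eta).
$$
If $\|S-S'\|\le\eta$, then (5) gives $\|C(S)V-C(S')V\|_F\le16\eta\sqrt{rn}\le16\eta r$. Leaving the net thus changes $\varphi$ by $O(\eta)$, which proves (c).

**(d)** Condition on $U$ satisfying (4) and (a), with $\eta$ in place of $\varepsilon$. Fix $\widetilde X$ and $\widetilde Y$, and note that their squared Frobenius norms are at most $\kappa$. We have $\mathbb E\Psi^2=\|U\widetilde X\|_F^2\|\widetilde Y\|_F^2$. Also, $\Psi$ is Lipschitz in $V$ with constant
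$$
\ell=\tau^2(\sqrt h+2\sqrt r)=o(\sqrt d/r).
$$
The variance bound gives $\mathbb E\Psi\ge(\mathbb E\Psi^2)^{1/2}-\ell$. Therefore
$$
\Psi\ge\sqrt d\,\big(\|\widetilde X\|_F\|\widetilde Y\|_F-O(\eta)\big),
$$
except with probability $e^{-\eta^2d/(2\ell^2)}$.

Since $d/(\ell^2r^2)\to\infty$, we can take a union bound over all pairs from an $\eta\tau$-net, of which there are at most $(3/\eta)^{2r^2}$. By (5), $\Psi(M,M')\le16r\sqrt d\,\|M\|\|M'\|$ for all $M,M'$. As $\Psi$ is a seminorm in each argument, leaving the net changes it by at most $32\kappa\eta\sqrt d$. This proves (d). ∎

### B.3 A large target forces large singular values

Fix matrices for which Lemma B.1 holds. We may assume that $\mathcal E<\infty$. Let $F$ select the first $m$ coordinates of block $0$. Extend $B$ and $B'$ by a zero block for head $0$, and take the target
$$
\Delta_Q=\delta BF,\qquad\Delta_K=\delta B'F,\qquad\delta\ge1 .
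$$
Choose trained factors $X_{\rm full},Y_{\rm full}$ with loss at most $\mathcal E+\varepsilon$. Let $X,Y\in\mathbb R^{r\times d}$ be their restrictions to blocks $1,\dots,H$, and put $Z=X_{\rm full}F^\top\in\mathbb R^{r\times m}$. Let $E_j\in\mathbb R^{h\times d}$ select block $j$.

Take $x=F^\top f$ with $f\in\mathbb R^m$, and take $y$ supported on blocks $1,\dots,H$. For $j\ge1$, the score error multiplied by $\sqrt h$ is
$$
f^\top\big[(U_jZ-\delta B_j)^\top E_j+(U_jZ)^\top V_jY\big]y .
$$
The bracketed matrices are submatrices of the heads' error matrices. So their squared Frobenius norms sum to at most $c_0=(d+h)(\mathcal E+\varepsilon)$, which does not depend on $\delta$.

Put
$$
\Omega=(Z^\top Z+\delta^2I)^{1/2},\qquad\Theta=\begin{pmatrix}Z\\-\delta I\end{pmatrix}\Omega^{-1}\in\mathrm{St}(r+m,m).
$$
Factor $Z\Omega^{-1}=S\Lambda$, with $S\in\mathrm{St}(r,m)$ and $\|\Lambda\|\le1$. Multiply each bracketed matrix on the left by $h^{-1/2}\Omega^{-1}$, and stack the results. Since $\|\Omega^{-1}\|\le1/\delta$,
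$$
\big\|C(\Theta)+(I_H\otimes\Lambda^\top)\,C(S)VY\big\|_F\le\frac{\sqrt{c_0}}{\delta\sqrt h}.
$$

Take $\delta$ large enough that the right side is at most $\varepsilon$. Let $t=\lfloor\varepsilon n\rfloor$ and $N=C(S)V$. By (b), $\sigma_{n-t}(C(\Theta))\ge1-\varepsilon$. Hence, for $1\le i\le n-t$,
$$
1-2\varepsilon\le\sigma_{n-t}(NY)\le\sigma_{n-t+1-i}(N)\,\sigma_i(Y).
$$
Together with (c), this gives
$$
\sum_i\min\{\sigma_i(Y)^2,\tau^2\}\ge(1-2\varepsilon)^2\big(\varphi(N)-t\tau^2\big)\ge\alpha_*-O(\varepsilon). \tag{6}
$$
Exchanging queries and keys gives (6) for $X$ as well.

### B.4 Large singular values force error

Now let both tokens be supported on blocks $1,\dots,H$. The target does not change their scores. The error of head $j$, multiplied by $\sqrt h$, therefore has matrix
$$
D_j=X^\top U_j^\top E_j+E_j^\top V_jY+X^\top U_j^\top V_jY ,
$$
and
$$
\sum_{j=1}^H\|D_j\|_F^2\le(d+h)(\mathcal E+\varepsilon). \tag{7}
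$$

Let $R_X\in\mathrm{St}(d,r)$ contain the right singular vectors of $X$. Define
$$
P_X=I-R_XR_X^\top,\qquad
\widetilde R_X=R_X\operatorname{diag}\big(\min\{1,\tau/\sigma_i(X)\}\big),\qquad
\widetilde X=X\widetilde R_X ,
$$
with $\tau/0=\infty$, and define the same objects for $Y$. Then $XP_X=0$ and $\|\widetilde X\|\le\tau$. By (6),
$$
\alpha_*-O(\varepsilon)\le\|\widetilde X\|_F^2\le\kappa ,
$$
and likewise for $Y$.

Split $D_j$ into orthogonal blocks using $P_X$ and $P_Y$. Contracting a block does not increase its norm, so
$$
\|D_j\|_F^2\ge\|\widetilde R_X^\top D_jP_Y\|_F^2+\|P_XD_j\widetilde R_Y\|_F^2+\|\widetilde R_X^\top D_j\widetilde R_Y\|_F^2. \tag{8}
$$
The three matrices on the right are
$$
\begin{aligned}
\widetilde R_X^\top D_jP_Y&=\widetilde X^\top U_j^\top E_jP_Y,\\
P_XD_j\widetilde R_Y&=P_XE_j^\top V_j\widetilde Y,\\
\widetilde R_X^\top D_j\widetilde R_Y&=\widetilde X^\top U_j^\top V_j\widetilde Y+\widetilde X^\top U_j^\top E_j\widetilde R_Y+\widetilde R_X^\top E_j^\top V_j\widetilde Y .
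\end{aligned}
$$
By (a),
$$
\sum_j\|\widetilde X^\top U_j^\top E_jR_Y\|_F^2\le\tau^2\max_j\|U_j\|^2\,\|R_Y\|_F^2\le\kappa\varepsilon d. \tag{9}
$$
The same bound holds with $\widetilde R_Y$ in place of $R_Y$, and with queries and keys exchanged.

Sum (8) over $j$. By (9) and (a), the first term contributes at least
$$
\|U\widetilde X\|_F^2-\kappa\varepsilon d\ge d\,(\alpha_*-O(\varepsilon)),
$$
and the second term obeys the same lower bound. By (9), (d) and the triangle inequality, the square root of the third term's contribution is at least
$$
\Psi(\widetilde X,\widetilde Y)-2\sqrt{\kappa\varepsilon d}\ge\sqrt d\,\big(\alpha_*-O(\sqrt\varepsilon)\big).
$$
Substituting into (7) gives
$$
\mathcal E+\varepsilon\ge\frac H{H+1}\big(2\alpha_*+\alpha_*^2-O(\sqrt\varepsilon)\big).
$$
This holds with probability tending to one for every fixed $\varepsilon$, which settles the case $\rho<1$.

If $\rho\ge1$, fix $\rho'\in(0,1)$ and append Gaussian columns to $U$ and $V$ until they have $\lceil Hm/\rho'\rceil$ columns. This cannot increase $\mathcal E$. So $\mathcal E\ge(1-\rho')^{-2}-2$ with probability tending to one. Letting $\rho'\uparrow1$ completes the proof. ∎

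## Appendix C. Proof of Theorem 4.7: Arbitrary Output Factors

We return to heads $1,\dots,H$, with $E_j$ selecting block $j$.

**The hard target.** Fix any $U,V$. Since $h\ge r+2m$, we can choose the following matrices, each with $m$ orthonormal columns:

- $B_j\in\mathbb R^{h\times m}$, orthogonal to the columns of $U_j$;
- $B_j'\in\mathbb R^{h\times m}$, orthogonal to the columns of $V_j$ and $B_j$;
- $F^\top\in\mathbb R^{d\times m}$, supported on block 1 and orthogonal there to $V_1$ and $B_1'$;
- $G^\top\in\mathbb R^{d\times m}$, supported on block 1 and orthogonal there to $U_1$ and $B_1$.

Take $\Delta_Q=\delta BF$ and $\Delta_K=\delta B'G$. The target and the adapter change $\sqrt h\,s_j$ by $x^\top M_jy$ and $x^\top D_jy$, where
$$
M_j=\delta\big(F^\top B_j^\top E_j+E_j^\top B_j'G\big),\qquad
D_j=X^\top U_j^\top(E_j+V_jY)+E_j^\top V_jY .
$$
The loss is $d^{-1}\sum_j\|D_j-M_j\|_F^2$.

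Let $\mathcal W_j$ be the $2m$-dimensional span of the columns of $E_j^\top B_j$ and $G^\top$. The map $M_j/\delta$ is an isometry on $\mathcal W_j$ and vanishes on $\mathcal W_j^\perp$. Its range is orthogonal to the range of $E_j^\top V_j$.

**Infinite error when $r<(H+1)m$.** The space $\mathcal W=\sum_j\mathcal W_j$ has dimension $(H+1)m$, so it contains a unit vector $y$ with $Yy=0$. Every vector in $\mathcal W$ satisfies $U_j^\top y_j=0$ for all $j$. Hence $D_jy=0$ for all $j$, whereas $\sum_j\|M_jy\|^2\ge\delta^2$. The loss is at least $\delta^2/d$ for all $X,Y$, and $\delta$ is arbitrary.

**The lower bound $2m/h$.** Set $\delta=1$ and fix $j$. The range $\mathcal U_j$ of $E_j^\top U_j$ is orthogonal to $\mathcal W_j$. Consider the vectors $y=w+u$, with $w\in\mathcal W_j$ and $u\in\mathcal U_j$, that satisfy
$$
U_j^\top(y_j+V_jYy)=0 .
$$
This imposes at most $\dim\mathcal U_j$ independent conditions, so these vectors form a space of dimension at least $2m$.

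For such a vector, $-u_j$ is the orthogonal projection of $V_jYy$ onto the range of $U_j$. Thus $D_jy=E_j^\top V_jYy$ has norm at least $\|u\|$. It is orthogonal to $M_jy$, which has norm $\|w\|$. So $\|(D_j-M_j)y\|\ge\|y\|$ on this space, and $\|D_j-M_j\|_F^2\ge2m$. Summing over heads gives loss at least $2m/h$.

**Attaining the bound.** Extra columns cannot increase $\mathcal E$, so take $r=(H+1)m$. Divide the columns into groups $0,1,\dots,H$ of size $m$. Let $J$ and $J'$ be the first $m$ and the next $m$ columns of $I_h$.

Let $U_j$ equal $J$ on group $0$, $J'$ on group $j$, and zero elsewhere. Let $V_j$ equal $J'$ on group $0$, $J$ on group $j$, and zero elsewhere. If $S=T$ selects group $0$, the orthogonality and rank conditions of Lemma 4.2 hold.

Let $a$ and $b$ vanish on group $0$ and equal $-J'^\top x_j$ and $-J^\top y_j$, respectively, on group $j$. Then (1) holds, and the error of head $j$ in Lemma 4.2 is
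$$
-x_j^\top(JJ^\top+J'J'^\top)\,y_j .
$$
Its second moment is $2m$, so $\mathcal E(U,V)\le2m/h$. ∎
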